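# Tight Upper Bounds on the Generalization Error of Every Learning Algorithm via Stable Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robustness-based generalization bounds aim to certify the true error of a model exactly as it was trained, with no labels set aside. Existing bounds of this kind lie far above the true error, and known impossibility theorems show that some algorithms admit no tight bound at all. We prove that this obstruction disappears once a weak condition on stable samples holds. Suppose that some reference classifier is right more often than wrong on some region of the input space. A model with error below 1/2, trained on part of the data, is enough. Then, for every learning algorithm, every distribution and every sufficiently large sample size, the true error of the model trained on all the data can be bounded to within any prescribed ε. The bound uses the training set, unlabeled inputs and reruns of the algorithm, and it remains valid when the condition fails. The algorithm need not be stable, and the required sample size does not depend on the model class or the input dimension. The threshold 1/2 is sharp. The general construction has doubly exponential constants, so we also give an efficient estimator with a polynomial rate for the case where stable samples are rarely misclassified.

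## 1. Introduction

Before a deep classifier is deployed in a safety-critical system, one needs an upper bound on its true error. A held-out test set gives such a bound only for a model that was not trained on that set. Generalization bounds address the harder case in which every available label has been used for training.

Xu and Mannor [1] approached this problem through robustness. They partition the sample space and measure how much the loss varies within each cell. Kawaguchi et al. [2] reduced the uncertainty term of this bound, and Than et al. [3] localized its robustness term. Nuhu et al. [4] then separated stable samples, which stay correctly classified under perturbation, from unstable ones. Their goal is a bound that tracks the error of a specific model closely enough to compare models. On ImageNet networks with errors between 0.16 and 0.30, they report bounds between 0.46 and 0.92.

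There is reason to doubt that this gap can be closed. Gastpar et al. [5] showed that, in overparameterized problems, no bound computed from the training set and the trained model is tight for all algorithms. They also exhibited algorithms that have no tight bound even when the bound is designed for them and the input distribution is known. In [6] they asked which algorithms do have tight bounds, and showed that sufficiently stable ones do. Stability of this kind is not known for the training procedures used in practice.

We show that, with unlabeled inputs, the assumption on the algorithm can be dropped. It is replaced by a weak condition on the learning problem, which can be checked on the training set. Our contributions are the following.

- We construct an upper bound on the true error that is valid for every algorithm and distribution. It is within ε of the truth whenever a reference classifier has a positive edge on its stable region (Theorem 1). To our knowledge, this is the first tightness guarantee for the model trained on all the labels that places no restriction on the algorithm or the model class.
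- We show that the positive edge, the unlabeled inputs and the access to the algorithm are each necessary (Proposition 1).
- We give efficient estimators of the true error. One has a polynomial rate at a fixed sample size when stable samples are rarely misclassified (Theorem 2). The other needs no condition, and is accurate on average over sample sizes (Theorem 3).

Section 2 gives definitions, earlier bounds and the obstacles to tightness. Section 3 states our results, Section 4 describes the procedures, and Section 5 concludes. The proofs are in Appendices A–C.

## 2. Preliminaries

### 2.1 Terminology

**Reference and stable region.** A *reference* is a classifier $g$ together with a set $\hat{\mathcal X}$ of inputs, called its *stable region*. Both are computed, by any method, without the last $M$ training examples. In the spirit of [4], $g$ may be a network trained on the other examples, and $\hat{\mathcal X}$ the inputs whose predicted label survives most random perturbations. Unlike in [4], membership in $\hat{\mathcal X}$ does not involve the true label. The whole input space is an admissible stable region.

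**Edge.** Let $\alpha$ be the probability of $\hat{\mathcal X}$, and let $\tau$ be the error of $g$ conditional on $\hat{\mathcal X}$. The *edge* of the reference is
$$\Gamma=\Pr\big(x\in\hat{\mathcal X},\,y=g(x)\big)-\Pr\big(x\in\hat{\mathcal X},\,y\ne g(x)\big)=\alpha(1-2\tau).$$

**Certificate.** A *certificate* is a number $B$ computed from the training set, from fresh unlabeled inputs, and from runs of the learning algorithm on datasets of our choice. It receives no label outside the training set. It is *valid* with confidence $1-\delta$ if, for every algorithm and distribution, the true error of the trained model is at most $B$ with probability at least $1-\delta$.

### 2.2 Notation

Examples $z=(x,y)$ are drawn from a distribution $P$ on $\mathcal X\times\mathcal Y$, with input marginal $P_X$. The space $\mathcal X$ is arbitrary, and $\mathcal Y$ has $c\ge2$ elements. The training set $\mathcal S$ is a sequence of $n$ independent examples.

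A learning algorithm $\mathcal A$ is any measurable map from sequences of examples to models. For a randomized algorithm we fix a seed, independent of the data, and use it in all runs. The trained model is $h=\mathcal A(\mathcal S)$. For a loss $\ell$ with values in $[0,1]$, its true error is $\mathcal R(h)=\mathbb E_{z\sim P}\,\ell(h,z)$, and its training error is $\hat{\mathcal R}_{\mathcal S}(h)$. We write $[N]=\{1,\dots,N\}$.

### 2.3 Robustness-based bounds

The bounds of [2, 3, 4] are variants of
$$\mathcal R(h)\le \hat{\mathcal R}_{\mathcal S}(h)+\sum_j\frac{n_j}{n}\,\epsilon_j(h)+u(K,\mathcal S,\delta).\tag{1}$$
Here the sample space is divided into $K$ cells, cell $j$ holds $n_j$ training examples, and $\epsilon_j(h)$ bounds the variation of the loss in that cell. For fixed $K$ and $\delta$, the last term is $O(n^{-1/2})$. In [4, Theorem 5], the cells are formed separately from the samples that are stable and unstable for $h$.

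### 2.4 Obstacles to a tight bound

The last term of (1) comes from the concentration of a multinomial vector. This requires the cells to be chosen independently of $\mathcal S$. If they depend on $h$, inequality (1) can fail.

For example, let $x$ be uniform on $\{-1,1\}^d$ with $2^d\gg n^2$, and let $y$ be an independent fair bit. Let $h$ return $y_i$ on inputs with the same signs as $x_i$, and $0$ elsewhere. Small perturbations do not change signs, so a sample is stable exactly when it is classified correctly. Take one stable cell and one unstable cell. With high probability the right side of (1) is $O(n^{-1/2})$, while $\mathcal R(h)=1/2$.

The difficulty is not specific to partitions. The next statement adapts the examples of [5] to our setting.

**Proposition 1 (Three obstacles).** *Let $n\ge3$ and $c=2$, use the 0–1 loss, and let $B$ be valid with confidence $1-\delta$. In each case below there are an algorithm, a distribution and a fixed reference such that, with probability at least $1/4-\delta$, both $\mathcal R(h)=0$ and $B\ge1/4$.*

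*(a) The certificate knows $\mathcal A$ and $P_X$, and the reference has edge $0$.*

*(b) The certificate knows $\mathcal A$ but has no unlabeled inputs, and the reference has edge $1$.*

*(c) The certificate knows $h$ and $P_X$ but not $\mathcal A$, and the reference has edge $1/2$.*

## 3. Stable Samples and Generalization

### 3.1 A valid and tight bound for every algorithm

Our main result says that, for large samples, avoiding these three obstacles is enough.

**Theorem 1 (Tight certificate from a positive edge).** *There is an absolute constant $C$ with the following property. Let $\varepsilon,\delta,\gamma\in(0,1/2)$ and*
$$n\ge M\ge \exp\exp\left(\frac{C\ln c}{(\gamma\varepsilon\delta)^{8}}\right).$$
*For every learning algorithm, distribution, reference and loss with values in $[0,1]$, the certificate $B$ of Algorithm 1 satisfies the following with probability at least $1-\delta$:*
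$$\mathcal R(h)\le B,\qquad\text{and if }\Gamma\ge\gamma\text{ then also}\quad B\le\mathcal R(h)+\varepsilon .$$
*The certificate uses fewer than $M^2$ unlabeled inputs.*

The model $h$ is trained on all $n$ examples and is not altered. It may interpolate the data, have any number of parameters, and change completely when one example is replaced. It need not resemble $g$, and the bound covers its errors both inside and outside the stable region.

Take $M=\lfloor n/2\rfloor$, $\hat{\mathcal X}=\mathcal X$ and $\varepsilon=\delta=\gamma$. This gives the following.

**Corollary 1.** *For each $c$ there is a sequence $\varepsilon_n\to0$ and a certificate that is valid with confidence $1-\varepsilon_n$ and has the following property. Except with probability $\varepsilon_n$, if the model trained on the first half of the data has 0–1 error at most $1/2-\varepsilon_n$, then*
$$\mathcal R(h)\le B\le\mathcal R(h)+\varepsilon_n .$$

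By Proposition 1(a), a reference with error exactly $1/2$ is not enough.

Theorem 1 reduces to a statement about finite sets. Give $[N]$ the uniform distribution, and fix a reference on $[N]$. A labeling $\theta:[N]\to\mathcal Y$ generates examples $(x,\theta(x))$. For $f:[N]\times\mathcal Y\to[0,1]$, write $\langle\theta,f\rangle=\mathbb E_x f(x,\theta(x))$.

**Lemma 1 (Estimating a data-dependent mean).** *There is an absolute constant $C_0$ with the following property. Let $\gamma,\varepsilon\in(0,1/2)$ and $M\ge\exp\exp\big(C_0(\gamma\varepsilon)^{-8}\ln c\big)$. Let $\Theta$ be a nonempty set of labelings, under each of which the reference has edge at least $2\gamma$. Assign to each sample $D\in([N]\times\mathcal Y)^M$ an arbitrary function $f_D:[N]\times\mathcal Y\to[0,1]$. Then there is a map $\Phi$ from samples to $[0,1]$ such that*
$$\max_{\theta\in\Theta}\ \mathbb E_{D\sim\theta}\,\big|\Phi(D)-\langle\theta,f_D\rangle\big|\le\varepsilon,\tag{2}$$
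*where $D\sim\theta$ denotes $M$ independent examples generated by $\theta$.*

The idea of the proof is as follows. By the minimax theorem we may place a prior on $\theta$. The mean of $f_D$ can then be uncertain only if the Bayes learning curve drops sharply at sample size exactly $M$. This step is the pinning argument of Montanari [17] and Raghavendra and Tan [18].

The new step rules out a drop at a prescribed size. If examples differ in how informative they are, the information in a sample fluctuates, and the drop is spread over many sizes. Channel dispersion has a similar effect in coding theory [19]. We show that a sharp drop must multiply the predicted probability of almost every true label by the same factor. This happens for parities, where the probability goes from $1/2$ to $1$. It cannot happen when, on a non-negligible set of inputs, one label already has probability above $1/2$.

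### 3.2 Polynomial rates

Theorem 1 only needs $\tau<1/2$. The analysis of [4] is built on the stronger premise that the error on stable samples is close to zero. Under the corresponding premise here, a simple procedure has a polynomial rate.

**Theorem 2 (Accurate stable samples).** *Use the 0–1 loss and let $2\le M\le n$. Condition on the first $n-M$ examples and the reference, assume $\alpha>0$, and put*
$$\beta=\tau+\sqrt{\frac{\ln M}{\alpha M}} .$$
*Let $T\ge1$ be an integer with $6\beta T^2\le1$. For every learning algorithm, Algorithm 3 uses fewer than $T$ reruns and returns an estimate $\widetilde{\mathcal R}$ with*
$$\mathbb E\big(\widetilde{\mathcal R}-\mathcal R(h)\big)^2\le\frac4T+\frac1M .$$

With the largest admissible $T$, the root mean square error is $O(\beta^{1/4})$. By Markov's inequality, $\widetilde{\mathcal R}+\sqrt{(4/T+1/M)/\delta}$ bounds $\mathcal R(h)$ with probability at least $1-\delta$.

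Without any reference, Proposition 1(a) rules out a guarantee at every sample size. A guarantee on average over sizes still holds.

**Theorem 3 (No condition, most sample sizes).** *Use the 0–1 loss. For $j\in[T]$, let $g_j$ be the model trained on the first $n_0+jm$ examples of an i.i.d. sequence. Algorithm 2 computes an estimate $\widetilde{\mathcal R}_j$ from those examples and $ju$ unlabeled inputs. For every algorithm and distribution,*
$$\frac1T\sum_{j=1}^T\mathbb E\big(\widetilde{\mathcal R}_j-\mathcal R(g_j)\big)^2\le\frac1T+\frac1{4m}+\frac1{2u}.\tag{3}$$

For example, take $n_0=0$, $T=2263$, $m=566$ and $u=5000$. The sample sizes then range up to that of ImageNet, and the root mean square error over these sizes is below $0.032$ for any architecture.

### 3.3 Comparison with earlier bounds

Bounds based on PAC-Bayes theory, compression, margins or norms [7, 8, 9, 10] are small when the model has low complexity in a specified sense. They are not guaranteed to be near the true error. Proposition 1(c) shows that no bound which inspects only the model and the data can have such a guarantee in general.

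Guarantees for cross-validation, as an estimate of the error of the final model, rely on stability or capacity assumptions [11, 12]; see also [13]. The sufficient conditions of [6] are also stability conditions. That paper further characterizes tightness on average over a prior by the conditional variance of the loss. The proof of Lemma 1 shows that a positive edge makes this variance small for all algorithms. Luo and Barber [23] prove limits on testing the expected error of an algorithm, which is a different target from the error of the trained model.

Unlabeled inputs have been used before. Kääriäinen [14] bounds $\mathcal R(h)$ by the error of a validated model plus its disagreement with $h$. For deep networks, the disagreement between two runs is typically comparable to the error itself [15], so the slack does not vanish. Garg et al. [16] add randomly labeled points to the training set, which changes the model being certified. Theorem 1 needs neither agreement between runs nor a change to the model.

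## 4. Implementation of the Bounds

### 4.1 The general certificate

The procedure hides the last $M$ training inputs in a pool of unlabeled inputs. It then computes the best estimator of the error on that pool.

> **Algorithm 1 (Pool certificate).**
> 1. Compute the empirical edge of the reference on the last $M$ examples. If it is below $\gamma/2$, return $B=1$.
> 2. Put $N=M^2$. Shuffle the last $M$ training inputs together with $N-M$ unlabeled inputs, obtaining $x^1,\dots,x^N$. Let $D^*\in([N]\times\mathcal Y)^M$ list the pool indices and labels of the last $M$ examples.
> 3. For each $D=((i_t,y_t))_{t\le M}$, run $\mathcal A$ on the first $n-M$ examples followed by $((x^{i_t},y_t))_{t\le M}$. Call the result $h_D$, and put $f_D(i,y)=\ell(h_D,(x^i,y))$.
> 4. Let $\Theta$ be the set of labelings of the pool under which the reference has edge at least $\gamma/8$. If it is empty, return $B=1$.
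> 5. Find the lexicographically first $\Phi$ that minimizes the left side of (2). This is a linear program. Return $B=\Phi(D^*)+\varepsilon/2$.

### 4.2 The efficient estimators

Algorithm 2 maintains a guess $w_j(x,y)$ of the conditional label probabilities. It estimates the accuracy of the current model from this guess. When further labeled examples become available, it uses them to correct the guess. It combines progressive validation [20] with the Widrow–Hoff update [21].

> **Algorithm 2 (Running estimate).** Start with $w_1=0$. For $j=1,2,\dots$:
> 1. Receive a classifier $g_j$ and a fresh batch $U_j$ of $u$ unlabeled inputs.
> 2. Let $a_j$ be the average of $w_j(x,g_j(x))$ over $U_j$. Output $\widetilde{\mathcal R}_j=1-a_j$.
> 3. Receive a block $V_j$ of $m$ labeled examples, and let $b_j$ be the accuracy of $g_j$ on it.
> 4. Let $w_{j+1}(x,y)$ be $w_j(x,y)+(b_j-a_j)\mathbf 1\{y=g_j(x)\}$, clipped to $[0,1]$.

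In Theorem 3, $V_j$ consists of the next $m$ training examples. It is used only after $\widetilde{\mathcal R}_j$ has been output.

Algorithm 3 places the actual training set at a random stage of such a sequence. It keeps the size of the dataset fixed by filling withheld positions with stable inputs labeled by $g$. The idea that a few synthetic examples are hard to detect comes from sample amplification [22]. Call an example *confirming* if $x\in\hat{\mathcal X}$ and $y=g(x)$. Put $k_i=(T+1-i)T$.

> **Algorithm 3 (Stable-sample padding).**
> 1. Draw $j$ uniformly from $[T]$.
> 2. Among the last $M$ positions of $\mathcal S$, draw distinct positions $I=(I_1,\dots,I_{T^2})$ uniformly, subject to the first $k_j$ of them holding confirming examples. If this is impossible, return $1$.
> 3. For $k_j<t\le T^2$, draw $x$ from $P_X$ conditioned on $\hat{\mathcal X}$, and put $v_t=(x,g(x))$.
> 4. For $i<j$, obtain $g_i$ by running $\mathcal A$ on $\mathcal S$ with position $I_t$ overwritten by $v_t$ for $k_j<t\le k_i$. Let $V_i$ consist of the original examples at positions $I_t$ with $k_{i+1}<t\le k_i$.
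> 5. Put $g_j=h$. Run Algorithm 2 with $m=u=T$, and return $\widetilde{\mathcal R}_j$.

### 4.3 Computational complexity

Algorithm 1 makes $(cM^2)^M$ calls to $\mathcal A$. For fixed $\varepsilon,\delta,\gamma$ and $c$, this number can be taken independent of $n$, but it is far too large for practice.

Algorithms 2 and 3 train at most $T$ models and make $O(T^2u+Tm)$ model evaluations. Algorithm 3 also draws at most $T^2/\alpha$ unlabeled inputs, in expectation, to find its stable samples.

## 5. Conclusion

Given unlabeled inputs, a weak condition on stable samples is enough for every learning algorithm to have a valid and tight generalization bound. The condition can be tested on the training set, and its threshold is sharp.

The work has limitations. Theorem 1 establishes that such a bound exists, but its constants make it impractical. The efficient estimators need a small error on the stable region or an average over sample sizes, and we have not tested them experimentally. The bounds also measure generalization without explaining its cause. The main open question is whether Theorem 1 holds with $M$ polynomial in $1/\varepsilon$, $1/\delta$ and $1/\gamma$.

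## Appendix A. Proofs of Lemma 1 and Theorem 1

### A.1 Proof of Lemma 1

The maps $\Phi$ form a finite-dimensional cube, and the expected error in (2) is continuous and convex in $\Phi$. By the minimax theorem, it suffices to achieve expected error $\varepsilon$ when $\theta$ is drawn from an arbitrary known prior $\Pi$ on $\Theta$.

Draw $\theta\sim\Pi$. Let $x,x',x_1,x_2,\dots$ be uniform on $[N]$, independent of each other and of $\theta$. Let $z,z',z_1,z_2,\dots$ be the corresponding labeled examples, and put $D_k=(z_1,\dots,z_k)$.

For a sample $D$, let $Z(D)$ be the prior mass of the labelings consistent with $D$. Let $q_D(y\mid x)$ be the posterior probability that $\theta(x)=y$. Define
$$\lambda_D(x)=-\ln q_D(\theta(x)\mid x)=\ln Z(D)-\ln Z(D,z),\qquad H_k=\mathbb E\,\lambda_{D_k}(x).$$
The number $H_k$ is the conditional entropy of $\theta(x)$ given $(x,D_k)$. It is nonincreasing in $k$ and lies in $[0,\ln c]$. Write $\langle q,f\rangle=\mathbb E_x\sum_yq(y\mid x)f(x,y)$.

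**Three elementary facts.**

(F1) We have $\mathbb E\lambda_{D_k}(x)^2\le c$, because $p\ln^2p\le1$ on $[0,1]$.

(F2) If $k\le k'$ and $H_k-H_{k'}\le\eta\le1$, then
$$\mathbb E|\lambda_{D_k}(x)-\lambda_{D_{k'}}(x)|\le3\sqrt\eta .$$
To see this, let $p,q$ be distributions with relative entropy $K=\mathrm{KL}(p\|q)$. The inequality $\ln s\le s-1$ and Pinsker's inequality give
$$\mathbb E_p|\ln(p/q)|=K+2\,\mathbb E_p(\ln(q/p))_+\le K+\sqrt{2K}.$$
Apply this to $p=q_{D_{k'}}(\cdot\mid x)$ and $q=q_{D_k}(\cdot\mid x)$. Then $\mathbb EK=H_k-H_{k'}$, and Jensen's inequality gives the claim.

(F3) Suppose that $H_k-H_{k+1}\le\eta$. Given $D_k$, compare the joint law of $(z,z')$ with the product of its marginals. Their expected total variation distance is at most $\sqrt\eta$. Moreover, for any $f$ with values in $[0,1]$ that is determined by $D_k$,
$$\mathbb E\,|\langle\theta,f\rangle-\langle q_{D_k},f\rangle|\le\eta^{1/4}.$$
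Indeed, $x$ is independent of $(D_k,z')$, so the conditional mutual information $I(z;z'\mid D_k)$ equals $H_k-H_{k+1}$. Pinsker's inequality gives the first claim. For the second, note that
$$\operatorname{Var}(\langle\theta,f\rangle\mid D_k)=\operatorname{Cov}(f(z),f(z')\mid D_k),$$
and that this covariance is at most the total variation distance.

**Step 1: a scale at which the learning curve is flat.** Put
$$t=\gamma\varepsilon/100,\qquad \eta=t^8,\qquad s=\lceil\eta^{-1}\ln c\rceil,\qquad r_0=\lceil8c/\eta\rceil,\qquad r_{i+1}=r_i^4 .$$
Since $\ln\ln r_s=s\ln4+\ln\ln r_0$, we have $M\ge r_s$ if $C_0$ is large enough.

The function $r\mapsto H_{M-r}-H_{M+r}$ is nondecreasing and has values in $[0,\ln c]$. It therefore increases by at most $\eta$ between $r_i$ and $r_{i+1}$ for some $i<s$. With $m=r_i$, this gives
$$H_{M-m^4}-H_{M-m}\le\eta,\qquad H_{M+m}-H_{M+m^4}\le\eta.\tag{4}$$
Put $k_0=M-m^3$, $k_1=M-m$ and $k_2=M+m$. Let $q^-=q_{D_{k_0}}$ and $q^+=q_{D_{k_2}}$, and define
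$$J(x,y)=\ln\frac{q^+(y\mid x)}{q^-(y\mid x)},$$
with $J=-\infty$ where $q^+=0$. The function $J$ is determined by $D_{k_2}$, and $J(z)=\lambda_{D_{k_0}}(x)-\lambda_{D_{k_2}}(x)$.

**Step 2: all inputs gain equally on average.** Condition on $(\theta,D_{k_0})$. For each input $x$, let $G_k(x)$ be the conditional expectation of $\lambda_{D_k}(x)$. Consider
$$F=\ln Z(D_{k_1+1})-\ln Z(D_{k_2+1})=\sum_{k=k_1+1}^{k_2}\lambda_{D_k}(x_{k+1}).$$
The sum has $2m$ terms, so (F1) gives the unconditional bound $\mathbb EF^2\le4m^2c$.

Fix $i$ with $k_0<i\le k_1+1$, and let a superscript $-i$ denote the removal of $z_i$. Since $Z$ does not depend on the order of the sample,
$$F=\Big[\ln Z(D^{-i}_{k_1+1})-\ln Z(D^{-i}_{k_2+1})\Big]+\lambda_{D^{-i}_{k_2+1}}(x_i)-\lambda_{D^{-i}_{k_1+1}}(x_i).$$
Under our conditioning, the two reduced samples are independent of $x_i$ and are distributed as $D_{k_1}$ and $D_{k_2}$. Hence
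$$\mathbb E[F\mid\theta,D_{k_0},x_i]=G_{k_2}(x_i)-G_{k_1}(x_i)+\text{a term not depending on }x_i .$$

The $x_i$ are conditionally independent, so these projections of $F$ are orthogonal after centering. By Bessel's inequality, their conditional variances sum to at most the conditional variance of $F$. There are at least $m^3/2$ indices $i$. Taking expectations gives
$$\mathbb E\operatorname{Var}_x\big(G_{k_1}(x)-G_{k_2}(x)\big)\le\frac{8c}{m}\le\eta.\tag{5}$$

**Step 3: $J$ is nearly constant.** By (4), (F2) and conditional Jensen,
$$\mathbb E|\lambda_{D_{k_0}}(x)-G_{k_1}(x)|\le3\sqrt\eta .$$

Next, let $D'$ consist of $D_{k_0}$ and $k_2-k_0$ new examples generated by $\theta$. Let $D''$ consist of $D_{k_2}$ and these same new examples. Its size is $M+2m+m^3\le M+m^4$. By (4) and (F2), both $\lambda_{D_{k_2}}(x)$ and $\lambda_{D'}(x)$ are within $3\sqrt\eta$ of $\lambda_{D''}(x)$ in $L^1$. Averaging over the new examples gives
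$$\mathbb E|\lambda_{D_{k_2}}(x)-G_{k_2}(x)|\le6\sqrt\eta .$$

Together with (5), these two bounds place $J(z)$ within $10\sqrt\eta$, in $L^1$, of a function of $(\theta,D_{k_0})$. Therefore $\mathbb E|J(z)-J(z')|\le20\sqrt\eta$.

By (F3) at $k_2$, making $z$ and $z'$ independent given $D_{k_2}$ changes the expectation of $\min\{1,|J(z)-J(z')|\}$ by at most $\sqrt\eta$. Now choose the best value of $z'$ for each $D_{k_2}$. This gives a real number $\kappa$, determined by $D_{k_2}$, with
$$\mathbb E\min\{1,|J(z)-\kappa|\}\le21\sqrt\eta=21t^4.\tag{6}$$

**Step 4: a positive edge forces $\kappa$ to be small.** Let
$$W=\Big\{x\in\hat{\mathcal X}:\ q^-(g(x)\mid x)\ge\tfrac{1+\gamma}2\Big\}.$$
Every labeling in $\Theta$ gives edge at least $2\gamma$. Averaging over the posterior gives
$$\mathbb E_x\big[\mathbf 1_{\hat{\mathcal X}}(x)\,(2q^-(g(x)\mid x)-1)\big]\ge2\gamma .$$
The integrand is at most $1$ on $W$ and at most $\gamma$ elsewhere. Thus $W$ has measure at least $\gamma$.

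Put $\varphi(x,y)=\mathbf 1\{x\in W,\ y=g(x)\}$ and $d=|\langle q^+-q^-,\varphi\rangle|$. The function $\varphi$ is determined by $D_{k_0}$, and $\langle q^+,\varphi\rangle=\mathbb E[\langle\theta,\varphi\rangle\mid D_{k_2}]$. So (F3) at $k_0$ gives $\mathbb E d\le t^2$.

Call a label $y$ *regular at $x$* if $|J(x,y)-\kappa|\le t$. Let $\xi(x)$ be the mass that $q^+(\cdot\mid x)$ gives to the other labels, and put $\bar\xi=\mathbb E_x\xi(x)$. By (6) and Markov's inequality, $\mathbb E\bar\xi\le21t^3$. We claim that
$$\kappa\ge2t\quad\Longrightarrow\quad d+4\bar\xi/\gamma\ge t\gamma/2.\tag{7}$$

*Case 1: $e^{\kappa-t}(1+\gamma)/2>1$.* The label $g(x)$ is not regular at any $x\in W$, since otherwise its $q^+$-probability would exceed $1$. Hence $q^+(g(x)\mid x)\le\xi(x)$ on $W$. This gives $d\ge\gamma/2-\bar\xi$, which implies (7).

*Case 2: $e^{\kappa-t}(1+\gamma)/2\le1$.* For $x\in W$, the regular labels other than $g(x)$ have total $q^+$-mass at most
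$$e^{\kappa+t}\,\frac{1-\gamma}2\le e^{2t}\,\frac{1-\gamma}{1+\gamma}\le e^{2t-2\gamma}\le1-\frac\gamma2,$$
where we used $t\le\gamma/2$. So if $g(x)$ is not regular at $x\in W$, then $\xi(x)\ge\gamma/2$. The set of such $x$ has measure at most $2\bar\xi/\gamma$. At every other $x\in W$, the assumption $\kappa\ge2t$ gives
$$q^+(g(x)\mid x)\ge e^t\,q^-(g(x)\mid x)\ge q^-(g(x)\mid x)+t/2 .$$
Therefore $d\ge t\gamma/2-(1+t/2)\,2\bar\xi/\gamma$, which again implies (7).

By (7) and Markov's inequality,
$$\Pr(\kappa\ge2t)\le\frac{2}{t\gamma}\Big(t^2+\frac{84t^3}{\gamma}\Big)\le\frac{86t}\gamma.\tag{8}$$

**Step 5: the estimator.** The expected total variation distance between $q^+(\cdot\mid x)$ and $q^-(\cdot\mid x)$ equals $\mathbb E(1-e^{-J(z)})_+$. By (6) and (8), this is at most
$$\mathbb E\min\{1,J(z)_+\}\le\frac{86t}{\gamma}+2t+21t^4 .$$

Let $f=f_{D_M}$ and $\Phi(D_M)=\langle q^-,f\rangle$. This is a function of $D_M$ because $k_0\le M$. Since $M\le k_2$, we may apply (F3) at $k_2$ to $f$. We obtain
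$$\mathbb E|\langle\theta,f\rangle-\Phi(D_M)|\le t^2+\mathbb E|\langle q^+-q^-,f\rangle|\le t^2+\frac{86t}\gamma+2t+21t^4\le\frac{100t}\gamma=\varepsilon .\qquad\blacksquare$$

### A.2 Proof of Theorem 1

Condition on the first $n-M$ examples and the reference. The edge is the mean of a variable with values in $[-1,1]$, so Hoeffding's inequality gives two bounds:

- If $\Gamma<\gamma/4$, step 1 returns $B=1$ except with probability $e^{-M\gamma^2/32}$.
- If $\Gamma\ge\gamma$, the algorithm continues past step 1 except with probability $e^{-M\gamma^2/8}$.

Both probabilities are at most $\delta/4$ when $C$ is large. The value $B=1$ is always an upper bound. It therefore suffices to show the following: if $\Gamma\ge\gamma/4$, then with probability at least $1-3\delta/4$, steps 2–5 produce a $\Phi$ with $|\Phi(D^*)-\mathcal R(h)|\le\varepsilon/2$.

For the analysis, give each unlabeled input a hidden label drawn from $P(\cdot\mid x)$. After the shuffle, the pool consists of $N$ independent examples from $P$. The indices in $D^*$ form a uniform sequence of $M$ distinct elements of $[N]$, independent of the pool. Let $\theta(i)$ be the label of $x^i$. By Hoeffding's inequality, $\theta\in\Theta$ except with probability $e^{-N\gamma^2/128}$.

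Condition on a labeled pool with $\theta\in\Theta$. The functions $f_D$, the set $\Theta$ and the map $\Phi$ are then fixed. Apply Lemma 1 with parameters $\gamma/16$ and $\varepsilon\delta/16$, which is permitted when $C$ is large.

Independent uniform indices are distinct with probability at least $1-M^2/(2N)=1/2$. Conditioning on this event at most doubles the expected error in (2). Markov's inequality then gives
$$\Pr\big(|\Phi(D^*)-\langle\theta,f_{D^*}\rangle|>\varepsilon/4\big)\le\delta/2 .$$

Finally, remove the conditioning on the pool. Since $h_{D^*}=h$, the quantity $\langle\theta,f_{D^*}\rangle$ is the average loss of $h$ on the pool. The $N-M$ added examples are independent of $h$, and the others form a fraction $1/M\le\varepsilon/8$ of the pool. So this average is within $\varepsilon/4$ of $\mathcal R(h)$, except with probability $2e^{-(N-M)\varepsilon^2/32}$. For large $C$, this probability and $e^{-N\gamma^2/128}$ sum to at most $\delta/4$. $\blacksquare$

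## Appendix B. Proofs of Theorems 2 and 3

**Lemma 2.** *In Algorithm 2, let $(\mathcal F_j)$ be a filtration such that $g_j$ is $\mathcal F_j$-measurable. Suppose that $U_j$ and $V_j$ are $\mathcal F_{j+1}$-measurable i.i.d. samples from $P_X$ and $P$, independent of each other and of $\mathcal F_j$. Then (3) holds.*

*Proof.* Use the inner product $\langle v,w\rangle=\mathbb E_{x\sim P_X}\sum_yv(x,y)w(x,y)$. Let $p(x,y)=P(y\mid x)$ and $\varphi_j(x,y)=\mathbf 1\{y=g_j(x)\}$. Then
$$\|p\|\le1,\qquad\|\varphi_j\|=1,\qquad\mathcal R(g_j)=1-\langle p,\varphi_j\rangle .$$

Given $\mathcal F_j$, the averages $a_j$ and $b_j$ are independent. Their means are $\langle w_j,\varphi_j\rangle$ and $\langle p,\varphi_j\rangle$, and their variances are at most $1/(4u)$ and $1/(4m)$. Put $e_j=\langle p-w_j,\varphi_j\rangle$ and write $b_j-a_j=e_j+\nu_j$. Then $\mathbb E\nu_j^2\le1/(4m)+1/(4u)$.

Clipping does not increase the distance to $p$, so
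$$\|p-w_{j+1}\|^2\le\|p-w_j-(e_j+\nu_j)\varphi_j\|^2=\|p-w_j\|^2-e_j^2+\nu_j^2 .$$
Summing over $j$ gives $\sum_j\mathbb Ee_j^2\le1+T/(4m)+T/(4u)$.

Given $\mathcal F_j$, the error $\widetilde{\mathcal R}_j-\mathcal R(g_j)$ has mean $e_j$ and variance at most $1/(4u)$. This proves (3). $\blacksquare$

*Proof of Theorem 3.* Apply Lemma 2, with $\mathcal F_j$ generated by the first $n_0+jm$ examples and $U_1,\dots,U_{j-1}$. $\blacksquare$

*Proof of Theorem 2.* We compare Algorithm 3 with an ideal experiment.

**The ideal experiment.** Draw $M$ examples from $P$, an unconstrained uniform sequence $I$ of $T^2$ distinct positions, and synthetic examples $v_1,\dots,v_{T^2}$, all independently. Let $S^{(i)}$ be the sample with position $I_t$ overwritten by $v_t$ for every $t\le k_i$. Train $g_i$ on the first $n-M$ examples followed by $S^{(i)}$. Let $V_i$ consist of the original examples at positions $I_t$ with $k_{i+1}<t\le k_i$.

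Let $\mathcal F_i$ be generated by $I$, all the $v_t$, the original examples outside positions $I_1,\dots,I_{k_i}$, and $U_1,\dots,U_{i-1}$. Lemma 2 applies with $m=u=T$. So the mean squared error at a uniformly random stage $j$ is at most $7/(4T)$.

**Change of measure.** Fix $j$ and put $k=k_j$. The squared error at stage $j$ is a function, with values in $[0,1]$, of the pair $(S^{(j)},I)$ and of the independent variables $(v_t)_{t>k}$ and $U_1,\dots,U_j$. The squared error of Algorithm 3 is the same function, with the last $M$ training examples in place of $S^{(j)}$. It remains to compare the two laws of the pair (sample, positions).

Let $\mu$ be the product of $P^M$ and the uniform law of $I$. Let $\mathcal C$ be the event that positions $I_1,\dots,I_k$ hold confirming examples. The restriction of $P$ to confirming examples is at most $\alpha$ times the law of $v_t$. Hence the ideal law is at least $\alpha^{-k}\mathbf 1_{\mathcal C}\,\mu$.

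Let $s$ be the number of confirming examples in the sample. On $\{s\ge k\}$, the law in Algorithm 3 is $\rho^{-1}\mathbf 1_{\mathcal C}\,\mu$, where
$$\rho=\prod_{i=0}^{k-1}\frac{s-i}{M-i}\ge\Big(\frac{s-k}M\Big)^k .$$

Put $\sigma=\sqrt{\ln M/(\alpha M)}$ and $\pi=\alpha(1-\tau)$. Since $\beta\le1/6$, we have $\pi\ge\alpha/2$. In Algorithm 3, $s$ is binomial with parameters $M$ and $\pi$. By the Chernoff bound, $s\ge(1-2\sigma)\pi M$ except with probability $e^{-2\sigma^2\pi M}\le1/M$.

Also $k\le T^2\le1/(6\sigma)\le\sigma\pi M$. So, outside the exceptional event,
$$\rho\ge\big(\pi(1-3\sigma)\big)^k\ge\alpha^k(1-3\beta)^k\ge\alpha^k(1-3\beta k)\ge\alpha^k/2 .$$
On that event's complement, the actual law is therefore at most twice the ideal law. Averaging over $j$ bounds the mean squared error by $7/(2T)+1/M$. $\blacksquare$

## Appendix C. Proof of Proposition 1

(a) Let $x$ be uniform on $\mathbb F_2^n$. Under $P_*$, the label is an independent fair bit. Under $P_\theta$, it is $\theta\cdot x$. The algorithm returns a consistent parity if there is one, and the zero parity otherwise.

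Let $E$ be the event that the training inputs are linearly independent, so $\Pr(E)>0.288$. On $E$, the sample has the same law under $P_*$ as under $P_\theta$ with $\theta$ uniform. On $E$, the true error is $1/2$ under $P_*$ and $0$ under $P_\theta$.

Validity under $P_*$ shows that $E\cap\{B\ge1/2\}$ has probability at least $\Pr(E)-\delta$, on average over $\theta$. Discarding $\theta=0$ costs at most $\Pr(E)/8$. So some $\theta\ne0$ gives probability at least $1/4-\delta$. For this $\theta$, the reference $g=0$ on the whole space has edge $0$.

(b) Let $x=(v,w)$ with $v$ uniform on $\mathbb F_2^n$, and let $y=0$ always. Under $P_*$, the bit $w$ is fair and independent of $v$. Under $P_\theta$, we have $w=\theta\cdot v$. The algorithm fits a parity $\hat\theta$ to the pairs $(v_i,w_i)$ as in (a), and returns $h(v,w)=w+\hat\theta\cdot v$.

The certificate sees only the training sample, so the argument of (a) applies unchanged. The reference $g=0$ on the whole space has edge $1$.

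(c) Let $x=0$ with probability $1/2$, and otherwise let $x$ be uniform on $[n^2]$. The label at $0$ is always $0$. So the reference $g=0$ with $\hat{\mathcal X}=\{0\}$ has edge $1/2$. Compare two experiments.

- In the first, the labels of nonzero inputs are independent fair bits. The algorithm predicts $0$ at $0$, repeats the first training label of each input it has seen, and labels the remaining inputs by fair coins. The true error is $1/4$.
- In the second, a labeling $\theta$ of $[n^2]$ is chosen uniformly and supplies the labels. The algorithm is the constant one that returns $\theta$, extended by $0$ at $0$. The true error is $0$.

With probability at least $7/8$, no nonzero input is repeated. On this event, $(\mathcal S,h)$ has the same law in both experiments. Validity in the first experiment implies that, for some $\theta$, we have $B\ge1/4$ with probability at least $7/8-\delta$ in the second. $\blacksquare$
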